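# Leading Large Ad Hoc Teams in Perturbed and Random Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent leads a team by choosing actions to which its teammates respond myopically. With two or more teammates, the best joint action can be out of reach and one wrong move can be irreversible. We study a leader with $\ell\ge2$ actions and $n$ teammates with $k\ge2$ actions each, where $\ell$ and $k$ are fixed, $n$ grows, and the leader knows the utility matrix.

First, take any team game in which one teammate can change the utility by at most $1/n$, and add independent uniform noise of amplitude $\sigma=o(1)$ to each entry. If $n\sigma\to\infty$, then with high probability the leader can bring best-response teammates, in $O(n)$ rounds, to a steady joint action within $o(1)$ of the optimum. No weaker condition on $\sigma$ works for all such games.

Second, we find exact limits for matrices with independent uniform entries. The reachable fraction of joint actions tends to the positive root of $\nu=1-e^{-\ell\nu}$. With best-response teammates, the optimum is reachable with probability tending to $e\nu/(1+(e-1)\nu)$, and the initial state is a point of no return with probability $\Theta(n^{-\ell})$.

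Third, suppose each teammate plays the action of some unknown rank in an unknown subset of its actions. In random matrices, $O(\log n)$ rounds of observation and one planning graph achieve, with high probability, the same long-run utility as knowing all the types.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory, Algorithms

**Keywords:** Ad hoc teamwork, best-response dynamics, random games, smoothed analysis

## 1. INTRODUCTION

In ad hoc teamwork [17], an agent must work with teammates that it can neither program nor instruct. If they best-respond to the previous joint action, a better informed agent can try to *lead* them. A single teammate can always be led to the optimal joint action [18]. With more teammates this may be impossible, and the leader has to settle for the best reachable cycle of joint actions [3].

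Agmon, Barrett and Stone [2] added uncertainty about the teammates' types. They identified *points of no return*, at which one action can forfeit the best cycle forever, and gave the REACT algorithm for planning around them. REACT needs one graph for every combination of uncertain types. From experiments on small random matrices, they reported that points of no return become rarer as the team grows, and that the leader can usually reach almost every joint action.

The last observation is surprising. The leader controls one coordinate of the joint action, and the number of joint actions is exponential in the size of the team. This raises three questions. Can one agent really lead an arbitrarily large team? Can it do so in games with structure? Can it do so when it is uncertain about every teammate? We answer these questions for large teams with fixed numbers of actions.

**Games with structure.** Consider any game whose entries are perturbed by independent noise that is large compared with the influence of one teammate. With high probability, the leader can steer best-response teammates to any prescribed joint action, up to a vanishing fraction of the team, and hold them there (Theorem 3). When each teammate has influence at most $1/n$, vanishing noise $\sigma$ makes near-optimal leading possible in all games exactly when $n\sigma\to\infty$ (Corollary 4). The leader needs only two actions, which need not affect the unperturbed utility at all.

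**Random matrices.** In the ensemble of [2], the reachable fraction of joint actions tends to a constant strictly below one (Theorem 8). With best-response teammates, the optimal steady cycle is with high probability a single entry, whose rank in the whole matrix is asymptotically geometric (Theorem 10). A two-action leader reaches about 79.7% of the joint actions, and reaches the best one with probability about 0.914.

**Uncertainty.** We consider a class of types that includes the three non-strategic types of [2]. In random matrices, the leader can with high probability identify all the types at no long-run cost, and then plan on one graph (Theorem 11). For best-response teams we also determine how often the initial state is a point of no return, up to a constant factor (Theorem 12).

## 2. BACKGROUND

The leader has actions $\{0,\dots,\ell-1\}$, and each of $n$ teammates has actions $\{0,\dots,k-1\}$. The integers $\ell,k\ge2$ are fixed, and implicit constants may depend on them. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

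If the leader plays $a$ and the teammates play $x$, all receive
$$U(a,x)=\Phi(a,x)+\sigma\,\xi(a,x).$$
We call $(a,x)$ a *cell*. The noise values $\xi(a,x)$ are independent and uniform on $[0,1]$, and are drawn once, before play. The function $\Phi$ is deterministic and *$\lambda$-Lipschitz*: changing one teammate's action changes it by at most $\lambda$. We put $\kappa=\lambda/\sigma$. A *random matrix* is the case $\Phi=0$, $\sigma=1$, $\kappa=0$. The leader knows $U$ and observes all past actions.

Teammate $i$ has a *type* $(B_i,r_i)$. Here $B_i$ is a set of $k_i\ge2$ actions containing $0$, and $1\le r_i\le k_i$ is the teammate's *rank*. After the joint action $(a,x)$, it plays the action $c\in B_i$ with the $r_i$-th largest value of $U(a,c,x_{-i})$. Ties are broken by a fixed rule. A *best-response* teammate has all $k$ actions and rank 1. The types av1 (for $k\ge3$) and 2br of [2] are also of this form. Types are arbitrary, but do not depend on the noise.

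The *states* are the elements of $V=\prod_iB_i$, which we identify with the group $\prod_i\mathbb Z_{k_i}$. Play starts at $o=(0,\dots,0)$. Write $f_a(x)$ for the teammates' simultaneous response to $(a,x)$. The graph $G$ on $V$ has an edge $x\to f_a(x)$ of utility $U(a,x)$ for each $a$ and $x$.

Let $\mathrm{val}(x)$ be the largest mean utility of a cycle reachable from $x$. A cycle attaining $\mathrm{val}(o)$ is an *optimal steady cycle* (osc), and one can be found in time polynomial in $|V|$ [3, 15]. Let $m^*$ be the largest $U(a,x)$ with $x\in V$. Unlike [2], we let the leader choose its first action. In random matrices, forcing that action to be $0$ whp leaves the value unchanged, by Theorem 11.

Distances between states are Hamming distances. The *line* of teammate $i$ through a cell consists of the $k$ cells obtained by varying $i$'s action. The *star* of the cell is the union of its $n$ lines, and it determines $f_a(x)$. Two states are *near* if their distance is at most 2, and *far* otherwise. Two cells have disjoint stars if their leader actions differ or their states are far. At most $\Delta=(kn)^2$ states are near a given state.

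A set $Q$ of states is *frozen* if the noise on all stars at its states has been fixed to arbitrary real values, while the remaining noise is independent and uniform. This is the conditional law after those stars have been revealed one at a time, possibly adaptively. All our bounds are uniform in the frozen values.

Let $\nu$ be the positive root of $\nu=1-e^{-\ell\nu}$. We use three standard facts about branching processes [7].

- A Galton–Watson process with Poisson($\ell$) offspring survives with probability $\nu$. This probability is continuous in the mean, and $\ell(1-\nu)<1$.
- If the offspring law has mean $g>1$ and finite variance, the size of generation $d$ divided by $g^d$ converges to a limit that is almost surely positive on survival.
- In a Yule process, every individual gives birth at rate 1. Started from one individual, its size at time 1 is geometric with mean $e$.

## 3. LEADING TO ABUNDANT TARGETS

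This section develops our main tool. If enough states have a property that can be verified from a few stars, then the leader can reach one of them.

### 3.1 A Single Round

Given $0<\delta\le1/8$, call a cell *regular* if its noise lies in $[\delta,1-\delta]$. For an unfrozen star, let $K_a(x,y)$ be the probability that $f_a(x)=y$, given that $(a,x)$ is regular. We first show that responses are widely scattered.

**Lemma 1.** *Consider a cell $(a,x)$ with an unfrozen star.*

*(a) For any $Z\subseteq V$, the state $f_a(x)$ is within distance 4 of $Z$ with probability at most $4k^2\kappa+20|Z|/n$.*

*(b) In a random matrix, $K_a(x,y)=\mu(y-x)$ for a distribution $\mu$ with $\max\mu\le(1-\delta)^n$. If $k(1-\delta)^T\le1/2$, its $T$-fold convolution satisfies $\big|\ln(|V|\mu^{*T}(z))\big|\le2kn(1-\delta)^T$ for all $z$.*

*(c) If $\delta$ is fixed and $\kappa\to0$, then $K_a(x,y)=e^{o(n)}\mu(y-x)$ uniformly.*

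*Proof.* Condition on $\xi(a,x)=u$ and put $v=\min(u,1-u)$. The teammates now respond independently. In a random matrix, teammate $i$ keeps its action with probability
$$q_i=\Pr[\mathrm{Bin}(k_i-1,1-u)=r_i-1],$$
and takes each other action of $B_i$ with probability $q_i'=(1-q_i)/(k_i-1)$.

We have $v^{k-1}\le q_i\le1-v$, where the upper bound follows by conditioning on all but one trial. Also $q_i'\in\{u,1-u\}$ if $k_i=2$, and $q_i'\le1/2$ otherwise. Hence
$$v^k/k\le q_i,\,q_i'\le1-v.\tag{1}$$
This gives the first claim of (b).

The transition matrix of teammate $i$ is $\rho I+(1-\rho)\Pi$, where $\Pi$ has all entries $1/k_i$ and $|\rho|=|q_i-q_i'|\le1-v$. A product of $T$ such matrices with $v\ge\delta$ has all entries within a factor $1\pm k(1-\delta)^T$ of $1/k_i$. Multiplying over teammates and averaging over the $T$ values of $u$ completes (b).

Adding $\Phi$ changes the order within a line only if two of its noise values are within $\kappa$ of each other. Given $u$, this has probability at most $k^2\kappa$. So each response probability changes by at most $k^2\kappa$, and (c) follows from the lower bound in (1).

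For (a), we have $v<2k^2\kappa$ with probability at most $4k^2\kappa$. Otherwise each teammate avoids any prescribed action with probability at least $v/2$. Since $v/2$ is uniform on $[0,1/4]$, each state of $Z$ contributes at most $4\int_0^1\Pr[\mathrm{Bin}(n,s)\le4]\,ds\le20/n$. ∎

### 3.2 Many Rounds

Choose an integer $T$ with $k(1-\delta)^T\le1/2$, and $\Lambda\ge1$ such that $\Lambda^{-1}\le K_a(x,y)/\mu(y-x)\le\Lambda$ always. Put
$$g=\ell(1-2\delta),\qquad\eta=\Lambda(1-\delta)^n,\qquad\Gamma=\Lambda^{3T}e^{2kn(1-\delta)^T}.$$
Suppose that an integer $H$ satisfies
$$H\ge\max\{\Delta,\ell^T,\Gamma\},\qquad\eta\le H^{-7}.\tag{2}$$

Let $Q$ be frozen. Let $S$ be a nonempty set of *sources* that are pairwise far and far from $Q$, and assume $|S|,|Q|\le H$. Let "good" be any property of a state that depends on the noise. A *certificate* for $y$ is a set $R$ of at most $n$ states, far from $S$, such that $y$ is good and stays good however the noise outside the stars at $R$ is changed.

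**Lemma 2.** *Assume (2). If with probability $\pi$ at least $H^{11}$ states have certificates, then with probability at least*
$$\pi-(16\delta)^{|S|}-O(1/H)$$
*some good state is reachable from $S$ within $\log_g|V|$ rounds.*

The idea is to grow the leader's options using independent copies of the noise, and to paste these into another copy that supplies the targets. Most paths that hit a target survive the pasting, as does the target's certificate.

*Proof.* We may assume $|V|\ge H^{11}$. Let $L$ be the largest integer with $g^L\le|V|/H^8$. Then $3T\le L<H$.

*The forest.* For each $s\in S$, take a complete $\ell$-ary tree of depth $L$ whose root has position $s$. Give each node $v$ its own independent, unfrozen noise field $\xi^v$. The position $X_{va}$ of its $a$-th child is the response to $(a,X_v)$ under $\xi^v$. Delete that child and its subtree unless $(a,X_v)$ is regular under $\xi^v$.

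Each edge passes this test independently with probability $1-2\delta$. Given the shape of the remaining forest, positions follow the kernels $K_a$, and branches evolve independently after they split. By Lemma 1:

(∗) A transition over at least one step has all point probabilities at most $\eta$. A transition over at least $T$ steps has all point probabilities between $1/(\Gamma|V|)$ and $\Gamma/|V|$.

*The coupling.* Let $\xi'$ be an independent field with $Q$ frozen. Visit the remaining nodes of depth less than $L$ in breadth-first order. *Paste* $v$ if $X_v$ is far from $Q$ and from all previously pasted positions, by overwriting the stars at $X_v$ in $\xi'$ with their values in $\xi^v$. Both $X_v$ and the decision to paste depend only on earlier nodes' fields. The resulting field $\xi$ therefore has the same law as $\xi'$, and we use it as the true noise.

Condition on $\xi'$, and suppose it has a set $Y$ of exactly $H^{11}$ states $y$ with certificates $R_y$.

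*The shape.* The offspring law has mean $g\ge3/2$ and variance $2\delta g$. In one tree, the number of depth-$L$ nodes divided by $g^L$ thus has mean 1 and variance at most $2\delta/(g-1)\le4\delta$. The expected size of a tree is at most $3g^L$. So, except with probability $(16\delta)^{|S|}+3/H$, the forest has at least $g^L/2$ nodes of depth $L$ and at most $H^2g^L\le|V|/H^6$ nodes in all. Condition on such a shape.

*Hits.* Choose a set $W$ of at least $g^L/(2H)$ depth-$L$ nodes with distinct ancestors at depth $L-T$. Put $M=|W|H^{11}/|V|$, so that $M\ge H^2/(2\ell)$. A node $w\in W$ is a *hit* if $X_w\in Y$. Given the positions at depth $L-T$, these events are independent, and each has probability at least $H^{10}/|V|$. By Chebyshev's inequality there are at least $M/(2H)$ hits, except with probability $O(1/H)$.

*Spoiled hits.* Fix $w\in W$ and $y\in Y$. Let $X_0,\dots,X_L$ be the positions on the path to $w$. A hit with $X_L=y$ is *spoiled* if one of the following holds:

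1. A non-root node off the path is near some $X_j$ or near $R_y$.
2. Some $X_j$ with $0<j<L$ is near $S\cup Q\cup R_y$.
3. Some $X_i,X_j$ with $0<i<j<L$ are near each other.

If the hit is unspoiled, then all path nodes of depth less than $L$ are pasted, and nothing is pasted near $R_y$. So under $\xi$ the state $y$ is good and is reached in $L$ rounds. We bound the probability of each case jointly with $X_L=y$.

For case 1, condition on the whole path. At most $2H^2$ states are forbidden. At most $2H^2$ off-path nodes lie fewer than $T$ steps below the path or a root. By (∗), the conditional probability is at most $2H^2(2H^2\eta+H^{-5})\le6H^{-3}$. Since $\Pr[X_L=y]\le H/|V|$, this case contributes at most $6H^{-2}/|V|$.

For case 2, one of $j$ and $L-j$ is at least $T$, so $\Pr[X_j=z,X_L=y]\le\eta\Gamma/|V|$ for all $z$. This case contributes at most $3H^4\eta/|V|$.

For case 3, we claim that each pair contributes at most $\Delta\eta\Gamma/|V|$. If $j-i\ge T$ or $L-j\ge T$, condition on $X_i$ and argue as in case 2. Otherwise $i>T$, and we condition on $X_{i-T}$. Fewer than $3T$ steps remain, so at the cost of a factor $\Lambda^{3T}$ we may treat their increments as independent with law $\mu$. Nearness of $X_i$ and $X_j$ depends only on increments after time $i$, and has probability at most $\Delta(1-\delta)^n$. Given all increments after time $i$, the event $X_L=y$ prescribes the sum of the $T$ earlier ones. Lemma 1(b) now gives the claim. This case contributes at most $H^4\eta/|V|$.

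Summing over $w$ and $y$, the expected number of spoiled hits is at most $10M/H^2$. There are fewer than $M/(2H)$ of them except with probability $20/H$, and then some hit is unspoiled. ∎

## 4. LEADING IN PERTURBED GAMES

Close to any joint action, the noise creates exponentially many states at which the team would stay. Lemma 2 lets the leader reach one of them.

**Theorem 3.** *Suppose that $\kappa\to0$ and that all but $o(n)$ teammates have rank 1. Fix $0<\varepsilon<1$. Choose a leader action $a$ and a state $y$, independently of the noise. Then whp the leader can bring the team, within $(1+\varepsilon)\log_\ell|V|$ rounds, to a state $x$ within distance $\varepsilon n$ of $y$ such that $f_a(x)=x$ and $\xi(a,x)\ge1-\varepsilon$. In particular, whp*
$$\mathrm{val}(o)\ge m^*-\varepsilon(\lambda n+\sigma).$$
*The same holds from any start far from a frozen set of at most $n$ states, with frozen values in $[0,1]$.*

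*Proof.* Call $x$ good if it has the stated properties. Fix $0<\gamma\le\varepsilon/4$ with $1-2k\gamma\ge2^{-\varepsilon/4}$. Suppose that $(a,x)$ has an unfrozen star and noise in $[1-2\gamma,1-\gamma]$. For large $n$, a rank-1 teammate then keeps its action with probability at least
$$(1-2\gamma)^{k-1}-k^2\kappa\ge1-2k\gamma.$$
By (1), any other teammate does so with probability at least $\gamma^k/(2k)$. A state within distance $\varepsilon n$ of $y$ and far from the frozen set is therefore good with probability at least $2^{-\varepsilon n/4-o(n)}$.

Greedily choose $2^{\varepsilon n-o(n)}$ such states that are pairwise far and far from the start. They are good independently, so whp at least $2^{\varepsilon n/2}$ of them are good. Each of these has the certificate $\{x\}$.

Now fix $\delta>0$ small enough that $\ln\ell/\ln g\le1+\varepsilon$. Put $\beta=\min(\delta,\varepsilon)/50$ and $H=\lceil e^{\beta n}\rceil$, and fix $T$ with $2k(1-\delta)^T\le\beta/2$. Lemma 1(c) allows $\Lambda=e^{o(n)}$. For large $n$, condition (2) holds and $H^{11}\le2^{\varepsilon n/2}$. By Lemma 2, a good state is reached in time with probability at least $1-16\delta-o(1)$. Since $\delta$ can be arbitrarily small, this probability tends to one.

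Finally, let $(a,y)$ maximize $\Phi$ subject to $y\in V$. Repeating $a$ at a good state earns at least $\Phi(a,y)-\varepsilon\lambda n+\sigma(1-\varepsilon)$ per round, while $m^*\le\Phi(a,y)+\sigma$. ∎

The natural scale for a large team is $\lambda=1/n$. Up to normalization, it covers every utility that is a fixed Lipschitz function of the fractions of teammates playing each action. At this scale our condition on the noise is exact.

**Corollary 4.** *Let all teammates be best-responders, and let $\sigma\to0$. Then $m^*-\mathrm{val}(o)\to0$ in probability for every sequence of $(1/n)$-Lipschitz functions $\Phi$ if and only if $n\sigma\to\infty$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity, let $|x|$ count the nonzero coordinates of $x$, and take $\Phi(a,x)=\big||x|/n-1/3\big|$. Any one teammate that leaves $o$ lowers $\Phi$ by $1/n$. So if $\xi(a,o)>1-\kappa$ for all $a$, the team never moves, and $m^*-\mathrm{val}(o)\ge1/3-\sigma$. This event has probability $\min(1,\kappa)^\ell$, which tends to zero only if $n\sigma\to\infty$. ∎

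## 5. LEADING IN RANDOM MATRICES

In random matrices we can say exactly what the leader achieves. For these we always take
$$\delta=n^{-1/4},\qquad T=\lceil n^{1/4}\ln n\rceil,\qquad\Lambda=1,\qquad H=\lceil e^{\sqrt n}\rceil.$$
Then $\Gamma=O(1)$, and $\eta\le e^{-n^{3/4}}$ is smaller than any fixed power of $1/H$. So (2) holds for large $n$.

### 5.1 Searching Backward from a Target

Whether a target is reachable depends on whether it has many predecessors. Listing them requires looking at the entire matrix, so we cannot simply reveal stars one at a time. We instead bound from below the probability of each possible outcome of the search.

Let $Q$ be frozen, let $A$ be a set of at most $H$ states, and let $F\supseteq A\cup Q$ have at most $3H$ states. The *backward forest* of $A$ has a root at each state of $A$. A node at $y$ has one child, located at $x$, for each regular cell $(a,x)$ with $x$ far from $F$ and $f_a(x)=y$.

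In the *ideal forest*, the children of each node at $y$ instead form an independent Poisson process on cells, with intensity $(1-2\delta)\mu(y-x)$ at $(a,x)$. Its trees are independent Galton–Watson trees with Poisson($g$) offspring. Put $d_0=\lceil\log_gH^{13}\rceil=O(\sqrt n)$.

**Lemma 5.** *Cut at any depth $d\le d_0$, the two forests have total variation distance $O(1/H)$. With probability $1-O(1/H)$, their nodes occupy distinct states.*

*Proof.* Call a forest *admissible* if it has at most $H^{16}$ nodes, and its non-root nodes are far from $F$ and at mutual distance at least 5. The ideal forest has expected size $O(H^{14})$. Given its shape, each new position has point probabilities at most $\eta$. It is therefore admissible with probability $1-O(1/H)$.

Fix an admissible forest $\tau$ with $I$ nodes of depth less than $d$. Its ideal probability is $e^{-gI}P_\tau$, where $P_\tau$ is the product of the intensities of its edges. The cells of its non-root nodes have disjoint, unfrozen stars. So $P_\tau$ is also the true probability that these cells are all regular and have the responses prescribed by $\tau$. Condition on any values of these stars for which this happens.

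For each other cell $(a,x)$ with $x$ far from $F$, consider the bad event that it is regular and $f_a(x)$ is one of those $I$ nodes. The backward forest equals $\tau$ if no bad event occurs.

If $x$ is far from all non-root nodes, its bad event is unaffected by the conditioning. These events have total probability at most $gI$. There are at most $\ell\Delta H^{16}$ remaining cells. Each is near exactly one non-root node, so at least $n-2$ of its lines are unconditioned, except possibly at the cell itself. By (1), every bad event has probability at most $I(1-\delta)^{n-2}\le q:=2H^{16}\eta$. Each shares noise variables with at most $\Delta$ others.

The Lovász Local Lemma [4] states that if weights $w_E\in[0,1)$ satisfy $\Pr[E]\le w_E\prod_{E'}(1-w_{E'})$, with the product over events sharing variables with $E$, then no event occurs with probability at least $\prod_E(1-w_E)$. The weights $w_E=(1+4\Delta q)\Pr[E]$ qualify, and give the lower bound $\exp(-gI-H^{O(1)}\eta)$.

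Thus every admissible $\tau$ has true probability at least $1-O(1/H)$ times its ideal probability. Summing over $\tau$ proves both claims. ∎

### 5.2 The Reachable Joint Actions

A backward forest that survives supplies the certificates that Lemma 2 requires.

**Lemma 6.** *Let $Q,S$ be as in Lemma 2, and let $|A|\le H$. The probability that no state of $A$ is reachable from $S$ within $\log_g|V|+d_0=(1+o(1))\log_\ell|V|$ rounds is at most*
$$(1-\nu+o(1))^{|A|}+(16\delta)^{|S|}+O(1/H).$$

*Proof.* Take $F=A\cup Q\cup S$. For any fixed $g'<\ell$ close to $\ell$, an ideal tree eventually dominates a Poisson($g'$) tree, and $(g')^{d_0}\ge H^{12}$. Letting $g'\to\ell$ shows that each ideal tree has at least $H^{11}$ nodes of depth $d_0$ with probability at least $\nu-o(1)$. The trees are independent, and Lemma 5 transfers the resulting bound to the backward forest.

Call a state good if it has a walk of length $d_0$ to $A$. A node of depth $d_0$ is certified by the non-root states on its path. Now apply Lemma 2. ∎

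For the converse we must account for the edges that the backward forest ignores. An exact expectation shows that they do not matter.

**Lemma 7.** *Let $Q$ be frozen with $|Q|\le n^{O(1)}$, and let $A\not\ni o$ have fixed size. Let $\mathcal E$ be the event that some state near $Q$ and outside $A$ has an edge into $A$. Then $A$ is unreachable from $o$ with probability at least $(1-\nu)^{|A|}-\Pr[\mathcal E]-o(1)$.*

*Proof.* Replace the frozen values by independent uniform ones, and call the resulting graph $G^0$. Let $N$ be the set of states near $Q$. The graphs $G$ and $G^0$ have the same edges out of $V\setminus N$.

Reveal the stars at $N$ in the new field. This also determines the set $J$ of endpoints of $G$-edges out of $N$. Fix $d$, and form the depth-$d$ backward forest of $A$ in $G^0$, with $N$ frozen and $F=N\cup J\cup A\cup\{o\}$.

Let $Z$ count its non-root nodes. Let $Z'\ge Z$ count all walks in $G^0$ of lengths $1,\dots,d$ that end in $A$. The law of $G^0$ is translation invariant, so under any fixed sequence of leader actions each state has one preimage in expectation. Hence $\mathbb EZ'=|A|(\ell+\dots+\ell^d)$. By Lemma 5, $Z$ converges in law to a variable with this same mean. Fatou's lemma gives $\mathbb E(Z'-Z)\to0$, so $Z=Z'$ whp.

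Suppose that $Z=Z'$ and that the forest has no node of depth $d$. Then no edge of $G^0$ enters its set of states $C$ from outside, and $o\notin C$. An edge of $G$ entering $C$ must start in $N$. It must end in $A$, because non-root nodes avoid $J$. So unless $\mathcal E$ occurs, $A$ is unreachable.

The limiting probability that the forest has no node of depth $d$ tends to $(1-\nu)^{|A|}$ as $d\to\infty$. ∎

**Theorem 8.** *In a random matrix, for arbitrary types, the fraction of $V$ that is reachable from $o$ tends to $\nu$ in probability.*

*Proof.* Apply Lemmas 6 and 7 with $Q=\emptyset$ and $S=\{o\}$. Uniformly over states other than $o$, one state is unreachable with probability $1-\nu+o(1)$, and two distinct states are both unreachable with probability $(1-\nu)^2+o(1)$. Chebyshev's inequality completes the proof. ∎

### 5.3 The Optimal Steady Cycle

Now let all teammates be best-responders. The best cell is easier to reach than a typical cell, because nearby states can climb to it one teammate at a time.

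Raise the noise of one cell $(a,t)$ above 1, and leave the rest uniform. The *basin* of $t$ consists of the states from which repeated play of $a$ leads to $t$ with exactly one teammate moving in each round. It is a tree rooted at $t$. Fix $D\ge1$, and let $A$ be the basin cut at depth $D$.

**Lemma 9.** *(a) The tree $A$ converges in law to the family tree of a Yule process at time 1, cut at depth $D$.*

*(b) Whp, every edge into $A$ from a state outside $A$ and within distance $D+2$ of $t$ ends at depth $D$.*

*Proof.* Call a cell *high* if its noise exceeds $1-c$, where $c=(\ln n)^2/n$. A set of cells *uses* coordinate $i$ if one of its states differs from $t$ there. The following hold whp.

- (P1) Every cell within distance $D+2$ of $t$ at which at most $2D+2$ teammates move is high. Indeed, the expected number of exceptions is at most $n^{O(1)}(1-c)^{n-2D-3}=o(1)$.
- (P2) Every set of $v\le3D+3$ high cells other than $(a,t)$ uses at least $v$ coordinates. Indeed, the expected number of exceptions is $O(n^{v-1}c^v)=o(1)$.

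(a) Put $\bar n=n(k-1)$. Give each $x\ne t$ the *mark* $\bar n(1-\xi(a,x))$, and give $t$ the mark 0. Fix $z_0\ge1$. Each state has $\bar n$ Hamming neighbors, and each state other than $t$ independently has mark at most $z_0$ with probability $z_0/\bar n$.

Explore the states of mark at most $z_0$ outward from $t$, to depth $D+1$. By (P2), whp no cycle is found. The explored graph therefore converges to a Poisson($z_0$) Galton–Watson tree with independent marks uniform on $[0,z_0]$.

In this tree, a child of a basin member is itself a member exactly when its parent is its only neighbor with a smaller mark. A node of mark $z'$ has no child of smaller mark with probability $e^{-z'}$, independently of its children of larger mark. So a member of mark $z$ has member children at rate $e^{-z'}dz'$ on $(z,z_0)$. In the time variable $1-e^{-z}$, this is a Yule process run until time $1-e^{-z_0}$.

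It remains to remove the cutoff. If some member of $A$ has mark above $z_0$, consider the first such member on its path from $t$. At least $\bar n/2$ of its neighbors off that path have larger marks. The expected number of these members is at most
$$\sum_{j=1}^Dz_0^{\,j-1}\int_{z_0}^{\bar n}(1-z/\bar n)^{\bar n/2}\,dz\le2Dz_0^De^{-z_0/2}.$$
This tends to zero as $z_0\to\infty$.

(b) Let $f_b(x)=x'$ be such an edge. Suppose that $x'$ has depth $j$ and that $d$ teammates move, so $1\le d\le2D+2$. If $b=a$ and $d=1$, then $j=D$ because $x\notin A$. We show that every other case contradicts (P1) and (P2).

The $j$ cells on the basin path from $x'$, excluding $(a,t)$, are high by (P1). They use a set $I$ of at most $j$ coordinates. The cell $(b,x)$ is also high. So are its $d$ *witnesses*, the better cells obtained by making just one of the $d$ moves.

Let $d'$ of the moves be in coordinates outside $I$. All these cells together use at most $j+d'$ coordinates. To contradict (P2), it suffices to find $d'+1$ cells among $(b,x)$ and its witnesses that are neither on the path nor equal to $(a,t)$.

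If $b\ne a$, all $d+1$ cells qualify. If $b=a$ and $d\ge2$, then $(b,x)$ qualifies because $x\notin A$, which settles $d'=0$. Any witness that differs from $t$ outside $I$ also qualifies. There are $d-1\ge1$ such witnesses if $d'=1$, and $d\ge d'$ if $d'\ge2$. ∎

Each member of the basin gives the leader a separate chance to enter it. The combined effect is to multiply the odds $\nu/(1-\nu)$ by exactly $e$.

**Theorem 10.** *Consider a random matrix with best-response teammates, and put*
$$p=\frac{e\nu}{1+(e-1)\nu}.$$
*For each fixed $j\ge1$, the probability that the osc consists of the $j$-th largest cell tends to $p(1-p)^{j-1}$. In particular, $\Pr[\mathrm{val}(o)=m^*]\to p$. Whp, the least number of rounds needed to reach the osc is $(1+o(1))\,n\log_\ell k$.*

*Proof.* The transitions depend only on the order of the cells. We may generate this order by drawing uniform noise, choosing $j$ distinct cells uniformly at random, and raising them above 1 in a prescribed order. Whp their states $t_1,\dots,t_j$ and $o$ are at mutual distance at least $n/4$. Each raised cell is then a loop of $G$, and the cut basins $A_1,\dots,A_j$ are independent and obey Lemma 9.

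Let $Q$ be the union of the balls of radius $D$ around the $t_i$. Freezing $Q$ determines the $A_i$. For a nonempty $I\subseteq\{1,\dots,j\}$, put $A=\bigcup_{i\in I}A_i$. Reaching $A$ is equivalent to reaching some $t_i$ with $i\in I$.

We next bound the event $\mathcal E$ of Lemma 7. The edges that start within distance $D+2$ of $t_i$ are the same as if only the $i$-th cell had been raised. Since any other $t_{i'}$ is placed at random, one of them ends within distance $D$ of $t_{i'}$ with probability at most $n^{O(1)}/k^n$. By Lemma 9(b), up to probability $o(1)$, the event $\mathcal E$ therefore requires some basin to reach depth $D$. The limiting probability of this tends to zero as $D\to\infty$, because the Yule tree is finite.

Apply Lemmas 6 and 7, average over the frozen values, and let $n\to\infty$ and then $D\to\infty$. The probability that no $t_i$ with $i\in I$ is reachable tends to
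$$\Big(\sum_{s\ge1}e^{-1}(1-e^{-1})^{s-1}(1-\nu)^s\Big)^{|I|}=\Big(\frac{1-\nu}{1+(e-1)\nu}\Big)^{|I|}=(1-p)^{|I|}.$$
So in the limit the $t_i$ are reachable independently, each with probability $p$. If the best reachable cell is a loop, it is the osc. This proves the first claim.

Lemma 6 gives the same limit $p$ for reaching $t_i$ within $(1+o(1))\log_\ell|V|$ rounds. Hence whp $t_i$ is reachable that quickly if it is reachable at all.

For the lower bound, exploring from $o$ for $\log_\ell|V|-2\log_\ell n$ rounds reveals $O(|V|/n)$ cells. Values revealed one at a time are independent and uniform, so they include one of the $j$ largest with probability $O(j/n)$. Letting $j\to\infty$ gives both bounds for the osc. ∎

| Leader actions $\ell$ | 2 | 3 | 4 |
|---|---|---|---|
| Reachable fraction $\nu$ | 0.797 | 0.940 | 0.980 |
| Probability $p$ of reaching $m^*$ | 0.914 | 0.977 | 0.993 |

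Table 1: *Limits for large best-response teams. They do not depend on $k$.*

## 6. LEADING WITH UNKNOWN TYPES

### 6.1 Identifying the Team Before Planning

When all teammates are uncertain, there are exponentially many combinations of types. Algorithm 1 avoids enumerating them by testing each teammate separately. The danger is that the leader passes a point of no return while it watches. We show that this is unlikely.

> **Algorithm 1** PROBE
>
> 1. Play action 0 for $\lceil4\,k!\ln n\rceil+1$ rounds.
> 2. For each teammate, select a type consistent with its observed responses.
> 3. Build $G$ for the selected types.
> 4. Lead the team to the best cycle reachable from the current state.

**Theorem 11.** *Suppose that $\kappa\ln n\to0$ and that the types are unknown to the leader. Then whp PROBE identifies all of them. Moreover:*

*(a) If all but $o(n)$ teammates have rank 1, then for each fixed $\varepsilon>0$ its long-run utility is whp at least $m^*-\varepsilon(\lambda n+\sigma)$.*

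*(b) In a random matrix with arbitrary types, whp every cycle reachable from $o$ is still reachable after Step 1. Hence whp PROBE attains exactly $\mathrm{val}(o)$.*

*Proof.* Let $s$ be the state after Step 1. By Lemma 1(a), the states visited up to and including $s$ are pairwise far, except with probability $O(\kappa\ln n+\ln^2n/n)$. While they remain far, each round uses an unrevealed star.

Two distinct types disagree on at least one of the $k!$ orderings of a line. So each such round exposes a given wrong type with conditional probability at least $1/k!-k^2\kappa\ge1/(2\,k!)$. The probability that the states remain far and that type survives is at most $n^{-2}$. There are $O(n)$ pairs of a teammate and a wrong type, so whp all are exposed.

Part (a) is Theorem 3, started at $s$ with the earlier states frozen.

For (b), fix $h$, and also reveal the $\ell^h$ walks of length $h$ from $o$. By Lemma 1(a), whp the states reached by distinct action sequences in this exploration are pairwise far. Freeze all of them except $s$.

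Apply Lemma 6 with $S=\{s\}$ to the states of each of these walks. The probability that some walk contains no state reachable from $s$ is at most $(\ell(1-\nu))^h+o(1)$. Otherwise every infinite walk from $o$ meets a state reachable from $s$, so every cycle reachable from $o$ is reachable from $s$. Since $\ell(1-\nu)<1$, letting $h\to\infty$ proves (b). ∎

### 6.2 The Frequency of Points of No Return

We call a state $x$ a *point of no return* if $\mathrm{val}(f_a(x))<\mathrm{val}(x)$ for some action $a$. These are the states at which acting on a wrong model can cause a permanent loss. The simplest cause is a *trap*, a state that the team leaves under no leader action. Traps already account for the correct order of magnitude.

**Theorem 12.** *In a random matrix with best-response teammates, $o$ is a point of no return with probability $\Theta(n^{-\ell})$.*

*Proof.* Put $h=\lceil\ln^2n\rceil$ and $\zeta=e^{-n^{1/3}}$. Call a probability *negligible* if it is $n^{-\omega(1)}$. We use two observations.

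- (O1) Exploring $h$ steps from $o$ reveals $O(n\ell^h)$ cells. Except with negligible probability, all of them have utility at most $1-\zeta$.
- (O2) Sources $S$ as in Lemma 2 reach a loop of utility above $1-\zeta$, except with probability $(16\delta)^{|S|}+O(1/H)$. To see this, choose at least $|V|/(2\Delta)$ states that are pairwise far and far from $S\cup Q$. Each independently has such a loop with probability at least $\zeta/2$, and then certifies itself. By Chebyshev's inequality, Lemma 2 applies with $\pi=1-O(1/H)$.

*Lower bound.* Whp the states $o$, $x=f_0(o)$ and $x'=f_1(o)$ are pairwise far. Then $x$ is a trap if each of its $\ell$ cells is the largest in its star, which has conditional probability $(n(k-1)+1)^{-\ell}$. Given this, (O2) with $Q=\{o,x\}$ and $S=\{x'\}$ shows that whp $\mathrm{val}(o)>1-\zeta$. By (O1), the event that $x$ is a trap with $\mathrm{val}(x)>1-\zeta$ is negligible.

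*Upper bound.* Fix $a$ and put $x=f_a(o)$. We first find many sources reachable from $x$.

Start a queue with $x$. Processing a state $z$ removes it from the queue and makes $\ell$ trials, each revealing the star of one cell $(b,z)$. A trial succeeds if $f_b(z)$ is at distance at least 5 from all states seen so far, including $o$. In that case $f_b(z)$ joins the queue. The first trial is $(a,x)$, and we count it as a failure if $x$ is near $o$. With this convention, only unrevealed stars are tested. Stop when the queue is empty or $2h+\ell$ states have been processed.

By Lemma 1(a), each of the first $\ell$ trials fails with probability $O(1/n)$ given the preceding trials, and each later trial fails with conditional probability $O(h/n)$. So the first $\ell$ all fail with probability $O(n^{-\ell})$. More than $\ell$ failures occur in total with probability $O((h^2/n)^{\ell+1})=o(n^{-\ell})$.

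Outside these two events, the queue is nonempty after $x$ is processed. After $j\ge2$ states are processed, it has at least $1+j(\ell-1)-\ell\ge1$ members. It ends as a set $S$ of at least $2h$ states, all reachable from $x$ and at mutual distance at least 5. Freeze $o$ and the processed states, which are far from $S$.

Now fix a sequence of $h-1$ leader actions, and reveal and freeze the $h$ states of its walk from $o$. Each is near at most one source, so at least $h$ sources remain far from the frozen set. By Lemma 6, the probability that these $h$ states are distinct and none is reachable from $S$ is at most
$$(1-\nu+o(1))^h+(16\delta)^h+O(1/H).$$
Since $\ell(1-\nu)<1$, the sum over all $\ell^{h-1}$ sequences is negligible. We may thus assume that every simple path of $h$ states from $o$ contains a state reachable from $x$.

Take an osc that is a simple cycle. Follow a shortest path from $o$ to it, and continue around it until just before a state repeats. If this path has at least $h$ states, the osc is reachable from $x$, so $\mathrm{val}(x)=\mathrm{val}(o)$. Otherwise, outside negligible events, (O1) and (O2) give $\mathrm{val}(o)\le1-\zeta<\mathrm{val}(x)$, which is impossible. Summing over $a$ completes the proof. ∎

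## 7. RELATED WORK

Stone et al. [17] posed the general challenge of ad hoc teamwork. Leading was studied for one teammate by Stone, Kaminka and Rosenschein [18], and for several by Agmon and Stone [3]. Points of no return, the restricted and second-best types, and the random-matrix experiments are due to Agmon, Barrett and Stone [2]. These papers compute a best plan for a given matrix. Our results say how good that plan is when the team is large.

Ellison [11] asked whether one rational player can profitably manipulate a large population of myopic learners who are matched in pairs. Balcan, Blum and Mansour [9] led dynamics to good states in cost-sharing and party affiliation games by proposing strategies to the players. Our leader sends no advice, and acts only through its own move.

Amiet et al. [5] and Johnston et al. [13, 14] studied reachability in random games with independent payoffs, where one player moves at a time. In [14], a limiting reachability probability is obtained from a branching process grown backward from an equilibrium, and Section 5 follows the same broad plan. In our model the payoffs are common, all teammates move together, and nobody chooses who moves. Ashkenazi-Golan, Mergoni Cecchelli and Plumb [6] studied simultaneous best responses in random potential games without a leader, with proofs for two players and simulations for more.

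The constant $\nu$ is known from uniformly random automata, whose transitions are independent and uniform. Grusho [12] found it to be the reachable fraction in that model; see also Cai and Devroye [10]. Distances in that model were determined in [1, 10]. Our transitions are neither independent nor uniform, and they are correlated with the utilities. Theorem 8 shows that $\nu$ survives these differences, while Theorem 10 shows that the best cells follow a different law.

The perturbation model follows the smoothed analysis of Spielman and Teng [16]. The bound on individual influence is in the spirit of the Lipschitz games of Azrieli and Shmaya [8]. The use of independent copies of the noise in Lemma 2 is a variant of sprinkling in random graph theory.

## 8. CONCLUSIONS AND FUTURE WORK

One agent with two actions can lead a large best-response team close to the optimum in any $(1/n)$-Lipschitz game, once the entries carry independent noise much larger than $1/n$. In random matrices, we obtained the limiting law of the optimal steady cycle and the time needed to reach it. We also showed that, in those matrices, uncertainty about all the teammates' ranks and action sets whp costs nothing in the long run.

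These results concern fixed numbers of actions, memoryless teammates, and a leader who knows the perturbed matrix. Planning takes time polynomial in the size of that matrix, which is exponential in $n$. Several questions remain open. One is the least total cost of reaching the osc in a random matrix, which Theorem 10 bounds only by $O(n)$. Another is whether noise with a succinct description can replace independent noise. A third is the case, central to [2], in which an unknown teammate may itself be a strategic ad hoc agent.
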